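# A utilization threshold for the optimal bases of random manufacturing network flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (J. Comb. Optim. 15:315–341, 2008) represent the bases of a manufacturing network flow problem by generalized trees. They compute node potentials by propagation along such a tree, with a three-step procedure that resolves one unknown parameter. We ask whether one parameter is enough at the optimum of a typical problem. We consider complete networks with independent random costs, demands and supplier capacities, and no other bounds. The number of components is fixed. The numbers of suppliers and customers tend to infinity first, and then the number $J$ of assemblers. We find an explicit sharp threshold in the utilization of the suppliers. Below it, one parameter at a time suffices with high probability, and the binary logarithm of the normalized basis determinant is asymptotically Poisson. Above it, with high probability, every order of propagation carries a linear number of parameters at once and the determinant is exponential in $J$. For two components with equal cost scales and equal utilizations, the threshold is $(1+\sqrt{17})/8\approx 64\%$.

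**Keywords** Network flows · Manufacturing networks · Generalized network-simplex method · Random linear programs · Phase transition

## 1 Introduction

The network-simplex method is fast because its bases are trees, on which node potentials can be found one after another. In a network with gains a component of the basis may contain a cycle. One then treats a single potential as a parameter and determines it after going around the cycle (Ahuja et al. 1993).

Fang and Qi (2003) introduced manufacturing networks, in which components are assembled in fixed proportions. Venkateshan et al. (2008) studied such networks with suppliers, assemblers and customers. They described bases by generalized trees (g-trees), equipped these with predecessor indices, and adapted the one-parameter method in the three-step procedure of their Theorem 3.

In the worst case, proportionality constraints destroy network structure. Koene (1983) showed that general processing networks can express arbitrary linear programs. Lin et al. (2020) showed that the closely related fixed-support barycenter problem is not totally unimodular for three or more measures on three or more points. Such results do not tell us which bases actually occur as optima. We therefore ask what the optimal g-tree of a typical problem looks like.

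For the random model of Sect. 2, in the iterated limit described there, the answer depends on one number $R$. It is given in (2) in terms of the supplier utilizations and the cost scales. The results are as follows.

1. If $R<1$, then with high probability the optimal potentials can be found with one parameter at a time. The normalized basis determinant is $\pm2^k$, where $k$ is asymptotically Poisson with an explicit mean.
2. If $R>1$, then with high probability every order of propagation needs at least $\gamma J$ simultaneous parameters, and the determinant is at least $e^{\gamma J}$ in absolute value. Here $J$ is the number of assemblers and $\gamma>0$ is a constant.
3. For every $R$, we obtain in closed form the limiting probability that the determinant is $\pm1$, as it is in an ordinary network.

Our first step shows that a g-tree is optimal with limiting probability proportional to a weighted squared determinant. This adapts the density calculation of Koenker and Bassett (1978) and the limit law of Knight (2008) for basic solutions in quantile regression, and we claim no novelty for the method. Squared-determinant measures appear in Kalai (1983) and Lyons (2003), and Mészáros (2023) studies the cokernels of sparse matrices drawn from one. Our contribution is the threshold and the description of both phases. We know of no earlier result of this kind for optimal bases.

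The transition resembles that of random digraphs (Karp 1990; Łuczak 1990). It does not follow from it, because the determinant reweights the underlying digraph by factors that can be zero or exponentially large.

Section 2 gives the model. Section 3 determines the law of the optimal g-tree and expresses it through predecessor indices. Section 4 proves the threshold, and Sect. 5 works out examples. A determinant inequality is proved in the Appendix.

## 2 Model

We use the following notation.

- $P$ = number of component types, and $J$ = number of assemblers
- $[J]=\{1,\dots,J\}$
- $a_p$ = amount of component $p$ in one unit of end product
- layer $0$ = the $n$ customers, and layer $p\in[P]$ = the $n$ suppliers of component $p$
- $w_k$ = size (demand or capacity) of the customer or supplier $k$
- $c_{kj}$ = unit shipment cost between $k$ and assembler $j$

Customers and suppliers are both called *parties*. We measure component $p$ in lots of $a_p$ units, so that the recipe is absorbed into sizes and costs. All determinants refer to this normalization. The problem is

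$$
\begin{aligned}
\text{[MCNF]}\quad \text{Minimize }&\sum_{k}\sum_{j\in[J]}c_{kj}z_{kj}\\
\text{s.t. }&\sum_{k\in\text{layer }p}z_{kj}=y_j &&(0\le p\le P,\ j\in[J]),\\
&\sum_{j\in O_p}z_{kj}=w_k &&(k\in\text{layer }p),\qquad z\ge0 .
\end{aligned}
$$

The sets of *options* are $O_0=[J]$ and $O_p=\{0\}\cup[J]$ for $p\ge1$. Option $0$ is idle capacity, with $c_{k0}=0$.

Bases are those of the network formulation of Venkateshan et al. (2008). Its arcs are $(r_p,S_k)$, $(S_k,A_jr_p)$, $(A_jr_p,B_jr_p)$, $(AF_j,A_j)$ and $(A_j,C_i)$, and only the first kind has an upper bound here. Each basic arc $(f,t)$ gives a *potential equation* $u_t-u_f=c_{f,t}$, in which $u_{r_p}$ stands for $0$ and $u_{AF_j}$ stands for $\sum_pu_{B_jr_p}$.

**Definition** Order the equations of a square linear system. The *excess* after $i$ equations is the number of unknowns occurring in them, minus $i$. The *width* of the system is the minimum, over all orderings, of the largest excess. The width of a basis is that of its potential equations.

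A propagation method may declare an unknown to be a parameter, use an equation to express one new unknown, or use an equation to eliminate a parameter. The number of parameters it holds is always at least the excess, and it need not hold more than the width. An ordinary spanning tree has width $0$. The three-step procedure resolves one parameter, which corresponds to width $1$. Width is a form of directed path-width (Barát 2006).

**Random data.** All sizes and costs are independent, and their laws depend only on the layer.

- Sizes in layer $p$ are positive, with a bounded density of bounded support and mean $\bar w_p$. We assume $\bar w_p>\bar w_0$ for $p\ge1$.
- Costs in layer $p$ have a bounded density $f_p$ on $[0,\infty)$ that is continuous near $0$, with $f_p(0)=1/\mu_p>0$. Exponential and uniform costs are examples.

The *utilization* of layer $p$ is $\tau_p=\bar w_0/\bar w_p$, so $\tau_0=1$. Put

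$$
\theta_p=\frac{\tau_p\mu_p}{\sum_{q=0}^P\tau_q\mu_q}\quad(0\le p\le P),\qquad x_p=\frac{2\tau_p\theta_p}{1-\tau_p}\quad(p\in[P]),\tag{1}
$$

$$
R=\sum_{p=1}^P\frac{x_p}{1+x_p},\qquad D=(1-R)\prod_{p=1}^P(1+x_p).\tag{2}
$$

The number $P$ and these laws are fixed. **We let $n\to\infty$ first and then $J\to\infty$.** "With high probability" refers to this iterated limit. The letters $C,\gamma,\gamma_1,\dots$ denote positive constants independent of $J$, and $J$ is always taken large enough.

## 3 Graph-theoretic properties of optimal bases

### 3.1 The skeleton of a g-tree

An *edge* $e=(p;i,j)$ is a pair $i<j$ of options of layer $p$. Let $d=PJ$, and index the coordinates of $\mathbb R^d$ by $[P]\times[J]$. For $p,j\ge1$ let $g_{pj}$ be the corresponding unit vector, and put

$$
g_{p0}=0,\qquad g_{0j}=-\sum_{p\ge1}g_{pj},\qquad g_e=g_{pj}-g_{pi}.
$$

The first group of constraints of [MCNF] says that $\sum_{k,j}z_{kj}g_{p(k)j}=0$, where $p(k)$ is the layer of $k$.

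For a set $F$ of $d$ edges, let $G_F$ have columns $g_e$, $e\in F$. Let $W_F$ be the square matrix, of order $(P+1)J$, of the linear forms

$$
\sum_{p=0}^Pu_{pj}\quad(j\in[J]),\qquad\qquad u_{pj}-u_{pi}\quad((p;i,j)\in F),
$$

where $u_{p0}=0$. We call these the *assembler rows* and the *edge rows*. Eliminating the $u_{0j}$ shows that $|\det W_F|=|\det G_F|$.

An instance is *regular with skeleton $F$* if its optimal flow is unique, exactly $d$ parties use two options, all others use one, and the edges used by those $d$ parties form a set $F$ with $\det G_F\ne0$.

**Lemma 1** *In a regular instance with skeleton $F$, every optimal basis has the same absolute determinant and the same width as $W_F$.*

*Proof* Since $G_F$ is nonsingular, some edge meets each assembler, so every $y_j$ is positive. The $(P+1)J$ arcs $(A_jr_p,B_jr_p)$ and $(AF_j,A_j)$ are therefore basic. This leaves $(P+1)n+d$ basic arcs. Each party meets at least one of them, each party using two options meets at least two, and no arc meets two parties. Hence these numbers are exact.

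Call the equations of a party, or the $P+1$ equations of an assembler, a *cluster*. Its *inner* unknowns are the potential of the party or the potentials $u_{B_jr_p}$, respectively. The remaining, *outer*, unknowns are $u_{pj}=u_{A_jr_p}$ and $u_{0j}=-u_{A_j}$. Eliminating the inner unknowns uses pivots $\pm1$. It removes the one-equation clusters and turns each other cluster into a row of $W_F$, up to sign. This proves the claim about determinants.

A cluster giving a row of $W_F$ has one more equation than it has inner unknowns. A proper subset of such a cluster, or a one-equation cluster, contains at least as many inner unknowns as equations. Given an ordering of the potential equations, ordering the rows of $W_F$ by the completion of their clusters therefore does not increase the largest excess.

Conversely, expand an ordering of $W_F$ cluster by cluster. Within a cluster, first take the equations other than that of $(AF_j,A_j)$ that bring no new outer unknown. Then take that of $(AF_j,A_j)$, if present, and then the rest. The excess takes only the values it has before and after the corresponding row of $W_F$. The one-equation clusters go last. □

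### 3.2 The law of the skeleton

For $\pi\in\mathbb R^d$ put $t_{pj}=\langle\pi,g_{pj}\rangle$. A party $k$ of layer $p$ *prefers* the option minimizing $c_{kj}-t_{pj}$. Let $q_{pj}(\pi)$ be the probability that this option is $j$.

Write $\Phi_p(s)=\int_s^\infty f_p$. For $e=(p;i,j)$, the density of a tie between $i$ and $j$ for the preferred option is

$$
h_e(\pi)=\begin{cases}
f_p(t_{pj})\prod_{l\in[J]\setminus\{j\}}\Phi_p(t_{pl}),& i=0,\\[1mm]
\int f_p(t_{pi}+s)f_p(t_{pj}+s)\prod_{l\in[J]\setminus\{i,j\}}\Phi_p(t_{pl}+s)\,ds,& i\ge1.
\end{cases}
$$

The integral is over $s<0$ for suppliers and over all $s$ for customers.

Let $\pi^*_{pj}=s_p$, where $\Phi_p(s_p)^J=1-\tau_p$. Then $s_p\to0$ as $J\to\infty$. Each $h_e$ is continuous near $\pi^*$, by continuity of $f_p$ near $0$ and continuity of translation in $L^2$. Define

$$
\kappa_e=\bar w_ph_e(\pi^*),\qquad \kappa(F)=\prod_{e\in F}\kappa_e,\qquad H=\sum_e\kappa_eg_eg_e^{\,t}.
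$$

The mean imbalance $X(\pi)=\sum_{p,j}\bar w_pq_{pj}(\pi)g_{pj}$ vanishes at $\pi^*$, by symmetry and the choice of $s_p$. For distinct options $i,j$ with $j\ge1$, Fubini's theorem gives $\partial q_{pi}/\partial t_{pj}=-h_e$, where $e$ joins them. Since $\sum_iq_{pi}=1$, the derivative of $X$ at $\pi^*$ is $H$.

By symmetry we can write

$$
\kappa_{(p;0,j)}=\lambda_p(1-\hat\tau_p),\qquad \kappa_{(p;i,j)}=\lambda_p\hat\tau_p/J\quad(i\ge1),
$$

with $\hat\tau_0=1$. Put $Z=\sum_{p=0}^P\prod_{q\ne p}\lambda_q$ and $\hat\theta_p=Z^{-1}\prod_{q\neq p}\lambda_q$.

**Lemma 2** *As $J\to\infty$, we have $\lambda_p\to\bar w_p/\mu_p$, $\hat\tau_p\to\tau_p$ and $\hat\theta_p\to\theta_p$. Moreover $\det H=\zeta_JZ^J$, where*
$$\zeta_J\to\zeta:=\theta_0\prod_{p\ge1}(1-\tau_p)>0.$$

*Proof* We have $\kappa_{(p;0,j)}=\bar w_pf_p(s_p)\Phi_p(s_p)^{J-1}\to\bar w_p(1-\tau_p)/\mu_p$. With $s_0=\infty$, we also have $J\kappa_{(p;i,j)}=\bar w_pJ\int_0^{s_p}f_p^2\Phi_p^{J-2}$. The probability density $(J-1)f_p\Phi_p^{J-2}$ concentrates at $0$, and its mass on $[0,s_p]$ tends to $\tau_p$. Hence $J\kappa_{(p;i,j)}\to\bar w_p\tau_p/\mu_p$, which gives the three limits.

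Decompose $\mathbb R^J$ into the constant vectors and their orthogonal complement. Then $H$ splits into one $P\times P$ block $\operatorname{diag}(\lambda_p(1-\hat\tau_p))$ and $J-1$ blocks $\operatorname{diag}(\lambda_p)+\lambda_0\mathbf 1\mathbf 1^t$. The first has determinant $Z\hat\theta_0\prod_{p\geq1}(1-\hat\tau_p)$, and each of the others has determinant $Z$. □

We use Gnedenko's local limit theorem (Petrov 1975, Chap. VII). It states that for independent, identically distributed variables with finite variance and a bounded density, the densities of the standardized sums converge uniformly to the normal density.

**Theorem 1** *For fixed large $J$, as $n\to\infty$, the probability that the instance is regular with skeleton $F$ tends to*

$$
\Pr\nolimits_J(F)=\frac{\kappa(F)\,(\det W_F)^2}{\det H}.\tag{3}
$$

*These numbers sum to $1$.*

*Proof* They sum to $1$ by the Cauchy–Binet formula. The events are disjoint, so it suffices to prove (3) as a lower bound on the limit inferior when $\det G_F\neq0$.

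Assign to each $e\in F$ its own party $k_e$ in the appropriate layer. There are $(1+o(1))n^d$ assignments. Requiring each $k_e$ to be indifferent between the ends of $e$ determines $\pi$. The map from $\pi$ to the $d$ cost differences has Jacobian $|\det G_F|$. So, on the event that every $k_e$ strictly prefers these two options to the rest, $\pi$ has density $|\det G_F|\prod_{e\in F} h_e(\pi)$.

Send every other party to its preferred option, which is almost surely unique. Let $S$ be the sum of the resulting vectors $w_kg_{p(k)j}$. The parties $k_e$ can balance the flow, each using both ends of its edge, exactly when $S$ lies in

$$
V=\Big\{-\sum_{e=(p;i,j)\in F}w_{k_e}(g_{pi}+\alpha_eg_e):0<\alpha_e<1\Big\}.
$$

This parallelepiped has volume $|\det G_F|\prod_e w_{k_e}$. If $S\in V$, complementary slackness and the nonsingularity of $G_F$ show that the resulting flow is the unique optimum. Different assignments thus give disjoint events, and the probability sought is at least

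$$
(1+o(1))\,n^d\,|\det G_F|\int\prod_{e\in F}h_e(\pi)\,\Pr(S\in V\mid\pi)\,d\pi.\tag{4}
$$

Fix $\xi$ and let $\pi=\pi^*+\xi/\sqrt n$. Among the other parties, let $n_{pj}$ count the suppliers of layer $p$ that prefer $j$, and let $T_j$ be the total demand of the customers that prefer $j$. The vector $Y_n=((n_{pj}\bar w_p-T_j)/\sqrt n)_{p,j}$ has mean $\sqrt nX(\pi)+o(1)\to H\xi$. By the Lindeberg central limit theorem, it converges in law to $H\xi+Y$, where $Y$ is a centered Gaussian vector whose law does not depend on $\xi$.

Given all $n_{pj}$ and $T_j$, the coordinates of $S$ are independent. Each is a sum of $n_{pj}$ sizes minus $T_j$, and $n_{pj}/n\to\tau_p/J$ in probability. By the local limit theorem, the conditional density of $S$ at any fixed point is $n^{-d/2}(\psi(Y_n)+o(1))$, with the error tending to zero in probability. Here $\psi$ is a fixed centered Gaussian density.

Substitute $d\pi=n^{-d/2}d\xi$ in (4) and apply Fatou's lemma. The limit inferior is at least

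$$
(\det G_F)^2\kappa(F)\int \mathbb E\,\psi(H\xi+Y)\,d\xi=\frac{(\det G_F)^2\kappa(F)}{\det H}.\qquad\square
$$

### 3.3 Predecessor indices

A *matching* of $W_F$ is a set of nonzero positions, no two in the same row or column. Let $\operatorname{per}(F)$ be the number of perfect matchings. A perfect matching specifies the equation from which each potential is to be obtained, which is the role of the predecessor indices of a g-tree.

A *state* of assembler $j$ consists of a *label* $\ell(j)\in\{0,\dots,P\}$ and, for each $p\ne\ell(j)$, a *pointer* $\sigma(p,j)\in O_p$. A *configuration* $\omega$ gives a state to every assembler. A perfect matching $M$ of $W_F$ defines a configuration $\omega(F,M)$ as follows. The row of assembler $j$ is matched to $u_{\ell(j)j}$. Every other $u_{pj}$ is matched to an edge, and $\sigma(p,j)$ is the other end of that edge. The configuration determines $(F,M)$.

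Let $Q$ be the following law on configurations. States are independent, and the label is $p$ with probability $\hat\theta_p$. Given the label, the pointers are independent. A pointer of layer $p$ equals $0$ with probability $1-\hat\tau_p$ and is otherwise uniform on $[J]$. Then $Q(\omega(F,M))=\kappa(F)/Z^J$, so

$$
\Pr\nolimits_J(F)=\frac1{\zeta_J}\sum_{M\text{ perfect}}Q(\omega(F,M))\,\frac{(\det W_F)^2}{\operatorname{per}(F)}.\tag{5}
$$

The digraph $\Gamma(\omega)$ has a node $(p,j)$ for each unknown $u_{pj}$. It has a *pointer arc* $(p,j)\to(p,\sigma(p,j))$ for each nonzero pointer, and *turn arcs* $(\ell(j),j)\to(q,j)$ for all $q\neq\ell(j)$.

If $\Gamma(\omega)$ has no cycle consisting only of pointer arcs, its pointers give $d$ distinct edges, so $\omega=\omega(F,M)$ for some $(F,M)$. Whenever $\omega=\omega(F,M)$, two facts hold:

- Up to the order and signs of its rows, $W_F=I-B$, where $B$ has entry $1$ on pointer arcs and $-1$ on turn arcs.
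- The perfect matchings of $W_F$ correspond to the sets of node-disjoint directed cycles of $\Gamma(\omega)$.

A node $(p,j)$ with $p\ne\ell(j)$ is a *slot*. Suppose it points to assembler $i$. If $\ell(i)\neq p$, its only *successor* is the slot $(p,i)$. If $\ell(i)=p$, its successors are all $P$ slots of $i$. The limiting mean number of successors in layer $q$ of a slot in layer $p$ is

$$
N_{pp}=\tau_p(1-\theta_p),\qquad N_{pq}=\tau_p\theta_p\quad(q\ne p).
$$

Let $\tilde N$ be $N$ with its off-diagonal entries negated. Give a slot of layer $p$ the *weight* $v_p=\tau_p\theta_p/(1-\tau_p+2\tau_p\theta_p)$.

**Lemma 3** *We have*
$$(Nv)_p-v_p=\tau_p\theta_p(R-1)/2,\qquad \det(I-N)=\zeta D,\qquad\det(I-\tilde N)=\zeta.$$

*Proof* Since $v_0=1/2$ and $2v_p=x_p/(1+x_p)$ for $p\ge1$, we have $\sum_pv_p=(1+R)/2$. With $\beta_p=\tau_p\theta_p$,

$$
I-N=\operatorname{diag}(1-\tau_p+2\beta_p)-\beta\mathbf 1^t,\qquad I-\tilde N=\operatorname{diag}(1-\tau_p)+\beta\mathbf 1^t.
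$$

Applying the first matrix to $v$ gives the first identity. The formula for the determinant of a rank-one update, with $\tau_0=1$, gives the other two. □

## 4 The utilization threshold

**Theorem 2** *In the model of Sect. 2, let $\mathcal B$ be any optimal basis. Let $n\to\infty$ and then $J\to\infty$.*

*(a) If $R<1$, then $\mathcal B$ has width at most $1$ with high probability, and $\log_2|\det\mathcal B|$ converges in law to a Poisson variable with mean $-\ln D$.*

*(b) If $R=1$, then $|\det\mathcal B|\to\infty$ in probability.*

*(c) If $R>1$, there is $\gamma>0$ such that, with high probability, $\mathcal B$ has width at least $\gamma J$ and $|\det\mathcal B|\ge e^{\gamma J}$.*

*In particular, the probability that $|\det\mathcal B|=1$ tends to $\max(D,0)$.*

By Lemma 1 and Theorem 1, it suffices to prove these statements for $W_F$ under $\Pr_J$. In each regime we first study $\Gamma$ under $Q$ and then account for the determinant in (5).

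### 4.1 At and below the threshold

A directed cycle of $\Gamma$ is *simple* if no two of its pointer arcs enter the same assembler. Its *length* is its number of pointer arcs.

If two distinct simple cycles share an assembler, then some assembler is entered by two distinct pointer arcs of their union. Otherwise, tracing pointer arcs backwards from the shared assembler would show that the cycles coincide.

**Lemma 4** *Fix $K$. Under $Q$, the numbers of simple cycles of length at most $K$ with an even and with an odd number of turns converge jointly to independent Poisson variables. Their respective means are*

$$
\sum_{k\le K}\frac{\operatorname{tr}N^k\pm\operatorname{tr}\tilde N^k}{2k}.
$$

*Proof* Specify distinct assemblers $j_1,\dots,j_k$ and layers $p_1,\dots,p_k$, with indices modulo $k$. The pointer of layer $p_i$ must lead from $j_i$ to $j_{i+1}$. The label of $j_{i+1}$ must differ from $p_i$ if $p_{i+1}=p_i$, and must equal $p_i$ otherwise. This has probability $(1+o(1))J^{-k}\prod_iN_{p_ip_{i+1}}$. Summing and dividing by the $k$ rotations gives the means.

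Cycles on disjoint sets of assemblers occur independently. A fixed number of distinct cycles that are not disjoint in this sense have more pointer arcs than assemblers. Such families contribute $O(1/J)$ to the joint factorial moments, which therefore converge to those of independent Poisson variables. □

**Lemma 5** *Let $R<1$. With $Q$-probability at least $1-Ce^{-\gamma K}-o(1)$, all cycles of $\Gamma$ are simple, have length at most $K$, and are pairwise disjoint.*

*Proof* Fix an assembler $j$, mark it visited, reveal its label and list its slots. At each step, remove a listed slot and reveal its pointer. If the target is an assembler, mark it visited, reveal its label, and list those successors not listed before. The step is a *collision* if the target was already visited. Stop when the list is empty or at the second collision, and let $T$ be the number of steps.

Ignore for the moment the weight added at collisions. By Lemma 3, the total weight of the list then has bounded increments with conditional mean at most $-\gamma_1$. Collisions add only a bounded amount. Azuma's inequality gives $Q(T\ge t)\le Ce^{-\gamma_2t}$.

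Given the past, step $t$ is a collision with probability at most $t/J$. Hence a collision occurs at some step $t>K$ with probability at most $Ce^{-\gamma K}/J$. Two collisions occur with probability at most $Q(T>\ln^2J)+O(J^{-2}\ln^8J)=o(1/J)$.

If two pointer arcs lying on cycles enter $j$, the exploration from $j$ has two collisions. If $j$ lies on a simple cycle of length $k>K$ and there is only one collision, the pointers of that cycle are revealed in order. The collision then occurs at step $k$ or later. A union bound over $j$ completes the proof. □

*Proof of Theorem 2(a)* By Lemma 3, $Nv<v$, so $N$ and $\tilde N$ have spectral radius below $1$. Put $\nu=-\ln D$. The same lemma gives

$$
\sum_{k\ge1}\frac{\operatorname{tr}N^k}k=-\ln(\zeta D),\qquad\sum_{k\ge1}\frac{\operatorname{tr}N^k-\operatorname{tr}\tilde N^k}{2k}=\frac\nu2 .
$$

Let $E_m$ be the event that $\Gamma$ has exactly $m$ cycles, that they are disjoint, and that each has an odd number of turns. Letting $K\to\infty$ in Lemmas 4 and 5 gives

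$$
\liminf_{J\to\infty} Q(E_m)\ge\zeta D\,(\nu/2)^m/m!.
$$

Every configuration in $E_m$ has the form $\omega(F,M)$, with $\operatorname{per}(F)=2^m$. Its strong components are single nodes and cycles. A cycle with $t$ turns contributes the factor $1-(-1)^t$ to $\det(I-B)$, so $|\det W_F|=2^m$. Take each strong component after all those it reaches, and the rows of a cycle in cyclic order. This ordering has excess at most $1$.

By (5), the probability that $W_F$ has width at most $1$ and $|\det W_F|=2^m$ has limit inferior at least

$$
\frac1\zeta\cdot\frac{4^m}{2^m}\cdot\zeta D\,\frac{(\nu/2)^m}{m!}=e^{-\nu}\frac{\nu^m}{m!}.
$$

These events are disjoint and the lower bounds sum to $1$. So the bounds are the limits, and all other skeletons together have vanishing probability. □

*Proof of Theorem 2(b)* For any $A>0$, equation (5) gives

$$
\Pr\nolimits_J(|\det W_F|\le A)\le\frac{A^2}{\zeta_J}\sum_{(F,M)}\frac{Q(\omega(F,M))}{\operatorname{per}(F)},\tag{6}
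$$

where $M$ ranges over perfect matchings. If $R=1$, the positive matrix $N$ has Perron eigenvalue $1$, so $\operatorname{tr}N^k\to1$. By Lemma 4, the number of cycles tends to infinity in $Q$-probability. Since $\operatorname{per}(F)$ exceeds this number, (6) tends to $0$ for fixed $A$. □

### 4.2 Predecessor indices above the threshold

The next lemma combines the depth-first search argument of Krivelevich and Sudakov (2013) with sprinkling in the manner of Ajtai et al. (1981).

**Lemma 6** *Let $R>1$. There is $\gamma_0>0$ such that the following holds with $Q$-probability at least $1-e^{-\gamma_0J}$. There are $L\ge\gamma_0J$ disjoint sets of assemblers, called groups, each with a distinguished node called its center. There are also directed links between groups, with these properties:*

*(i) For any two disjoint collections of at least $L/20$ groups each, some link leads from the first to the second.*

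*(ii) Each link gives a path in $\Gamma$ from the center of its first group to the center of its second, lying within those two groups.*

*(iii) Each directed cycle of links gives a cycle of $\Gamma$ that meets exactly the groups on it.*

We call such a configuration *good*.

*Proof* **Step 1: a long path.** Keep a stack of slots and perform $\lfloor\delta J\rfloor$ steps. If the stack is empty before a step, visit a new assembler and push one of its slots. In each step, pop a slot and reveal its pointer. If it leads to an unvisited assembler, visit that assembler, reveal its label and push the successors.

At most $2\delta J$ assemblers are visited. Processing a slot of layer $p$ therefore changes the weight of the stack by at least $(1-2\delta)(Nv)_p-v_p-o(1)$ in conditional expectation. By Lemma 3, this is bounded below by a positive constant for a small enough $\delta<1/8$. By Azuma's inequality, the final stack contains a linear number of slots, except with exponentially small probability.

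As in any depth-first search, these slots lie on one branch $j_1,\dots,j_a$ of the search. For $i<a$, a slot $b_i$ of $j_i$ points to $j_{i+1}$. For $1<i<a$, the slot $b_i$ and the stacked slots of $j_i$ are successors of $b_{i-1}$. At least $\gamma_1J$ indices $1<i<a$ carry a stacked slot, whose pointer has not been revealed.

**Step 2: fresh pointers.** For each such index in turn, reveal the pointer of one stacked slot, say of layer $p$, and visit its target if it is new. Call the index a *junction* if the target is a new assembler with label $p$, and call that assembler its *satellite*. Fewer than $J/2$ assemblers are ever visited, so each trial succeeds with conditional probability at least $\hat\tau_p\hat\theta_p/2$. Except with exponentially small probability, there are at least $\gamma_2J$ junctions. The $P$ pointers of every satellite remain unrevealed.

**Step 3: links.** Let $K$ be a large constant and $L=\lfloor\gamma_2J/(2K)\rfloor$. Divide the first $2KL$ junctions into consecutive runs of length $2K$. In each run, call the first $K$ junctions *entries* and the others *exits*. The group of a run consists of the branch assemblers from its first entry to its last exit, together with the satellites of the run. Its center is $b_i$, where $i$ is the last entry.

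An exit *hits* an entry $i$ if some slot of its satellite has $b_i$ as a successor. Link one group to another if an exit of the first hits an entry of the second. Properties (ii) and (iii) follow by travelling along the branch within each group and leaving through a satellite.

A pointer to $j_i$ has $b_i$ as a successor if its layer is either $\ell(j_i)$ or the layer of $b_i$. These two layers differ, and a satellite has slots in all layers but one. So, given a satellite and at least $L/20$ groups, one slot of the satellite has a suitable layer for at least $KL/(20P)$ of their entries.

Since $KL\ge\gamma_2J/4$, each exit hits one of these entries with probability at least a constant $\gamma_3$ independent of $K$. Different exits do so independently. Thus (i) fails for a given pair of collections with probability at most $\exp(-\gamma_3\gamma_2J/80)$. There are at most $3^L$ pairs, so a large enough $K$ proves the lemma. □

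We shall also need matchings that are not perfect. Let $k(M)$ be the number of rows that a matching $M$ leaves unmatched. Let $U(M)$ be the set of assemblers whose row, or one of whose unknowns, is unmatched. Then $|U(M)|\le2k(M)$, and $M$ defines a state for every assembler outside $U(M)$.

**Lemma 7** *Let $\omega$ be good, with $L$ groups.*

*(a) If $\omega=\omega(F,M)$, then $\operatorname{per}(F)\ge2^{L/5}$.*

*(b) If a matching $M$ of $W_F$ defines the same states as $\omega$ outside $U(M)$, then $W_F$ has width at least $L/4-3k(M)$.*

*Proof* (a) We use an argument of Ben-Eliezer et al. (2012). Run a depth-first search along the links inside any set $S$ of $\lfloor L/2\rfloor$ groups. At some moment the finished and unvisited sets have equal size. No link leads from the former to the latter, so each has fewer than $L/20$ groups. The remaining groups form a path. A link from its last $\lceil L/20\rceil$ groups to its first $\lceil L/20\rceil$ groups closes a cycle that misses at most $L/5$ groups of $S$.

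A given set of groups can arise in this way from at most $\sum_{i\le L/5}\binom Li\le2^{0.73L}$ sets $S$. There are at least $2^L/(L+1)$ choices of $S$. By (iii), $\Gamma$ has at least $2^{L/5}$ cycles, and each gives a different perfect matching.

(b) Put $k=k(M)$, and suppose that some ordering has largest excess $s<L/4-3k$. As the rows are processed, call an unknown *settled* once its matched row has been processed. Call it *open* if it has occurred but is not settled. At most $s+k$ unknowns are open at any time.

At least $L-2k>L/2$ groups avoid $U(M)$, and their centers become settled one at a time. Stop when exactly $\lfloor L/2\rfloor$ of these centers are settled. Discard every group that meets $U(M)$ or contains an open unknown. At most $s+3k<L/4$ groups are discarded.

By (i) and (ii), some path in $\Gamma$ runs through undiscarded groups from a settled center to an unsettled center. If a node on this path is settled, the next node occurs in its matched row. That next node is not open, so it is settled too. This is a contradiction. □

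### 4.3 Width and determinant above the threshold

Lemmas 6 and 7 show that small width is exponentially unlikely under $Q$. This does not yet suffice, since the factor $(\det W_F)^2/\operatorname{per}(F)$ in (5) can be exponentially large. We replace $\operatorname{per}(F)$ by a sum over all matchings,

$$
m_t(W)=\sum_Mt^{k(M)},\qquad0<t<1.
$$

By Lemma 8 in the Appendix, this sum nearly bounds $(\det W)^2$ when $W$ has few short cycles.

*Proof of Theorem 2(c)* By Lemmas 6 and 7(a), the sum in (6) is at most $e^{-\gamma_0J}+2^{-\gamma_0J/5}$. Taking $A=e^{\gamma J}$ with $\gamma$ small proves the claim about the determinant. The claim about the width takes three steps.

**Step 1: short cycles are rare.** The law (3) is determinantal, so $\Pr_J(S\subseteq F)\le\prod_{e\in S}\Pr_J(e\in F)$ for every edge set $S$ (Lyons 2003). If $W_F$ is nonsingular, the edges of one layer that join two assemblers form a forest. By symmetry, each such edge belongs to $F$ with probability at most $(J-1)/\binom J2=2/J$.

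Consider the multigraph on $[J]$ formed by these edges in all layers. For fixed $r$, its expected number of cycles of length at most $r$ is at most $\sum_{i\le r}(2P+2)^i$.

Now take a cycle of length at most $2r$ in the bipartite row–column graph of $W_F$. Contracting each assembler row together with its unknowns turns it into a closed trail in the multigraph with at most $r$ edges. So deleting one edge row from each short cycle of the multigraph destroys all cycles of length at most $2r$ in the bipartite graph. With probability $1-o(1)$, this deletes at most $\sqrt J$ rows.

**Step 2: counting skeletons of small width.** A pair $(F,M)$ with $|U(M)|=u$ is determined by the following data:

- the set $U(M)$ and the states outside it;
- the partners, if any, of the $u$ assembler rows in $U(M)$;
- the remaining $Pu$ edges and their partners, if any.

Since $\sum_e\kappa_e\le J\sum_p\lambda_p$, the sum of $\kappa(F)$ over these pairs is at most

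$$
\binom JuZ^{J-u}(P+2)^u\frac{(3J\sum_p\lambda_p)^{Pu}}{(Pu)!}\le Z^J\rho_u,\qquad \rho_u=\Big(\frac{CJ}u\Big)^{(P+1)u},\quad\rho_0=1.\tag{7}
$$

Choose $\varepsilon<\gamma_0/16$ so small that $\sum_{u\le2\varepsilon J}\rho_u\le e^{\gamma_0J/2}$. Let $\mathcal F$ consist of the sets $F$ for which $W_F$ has width at most $\varepsilon J$.

Suppose $F\in\mathcal F$ and $k(M)\le\varepsilon J$. By Lemma 7(b), the states outside $U(M)$ cannot be completed to a good configuration. For any fixed $U(M)$, such states have $Q$-probability at most $e^{-\gamma_0J}$. For these pairs, therefore, the bound (7) improves by the factor $e^{-\gamma_0J}$.

For pairs with $k(M)>\varepsilon J$, note that $\sum_{u\le J}\rho_u\le e^{C'J}$ for a constant $C'$, and choose $t$ with $t^\varepsilon\le e^{-C'-\gamma_0}$. The two cases together give

$$
\sum_{F\in\mathcal F}\kappa(F)\,m_t(W_F)\le2Z^Je^{-\gamma_0J/2}.\tag{8}
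$$

**Step 3: returning to the determinant.** Apply Lemma 8 with $a=P+1$, this $t$, and $\eta=\gamma_0/(4P+4)$. By Step 1, with probability $1-o(1)$ we have $(\det W_F)^2\le e^{\gamma_0J/4}m_t(W_F)$. Hence (3), (8) and Lemma 2 give

$$
\Pr\nolimits_J(\mathcal F)\le o(1)+2e^{-\gamma_0J/4}/\zeta_J=o(1).\qquad\square
$$

After a pivot, the network-simplex method recomputes only some potentials. In the block triangular form of the potential equations, these lie in the irreducible block containing the entering arc and in the blocks that depend on it. Call these the *affected* blocks.

**Corollary 1** *Let $R>1$. With high probability, every sequence of pivots from a triangular basis to an optimal basis contains a pivot with an affected block of width at least $\gamma J$.*

*Proof* The width of a block triangular system is at most the largest width of its diagonal blocks. So the optimal basis has an irreducible block of width at least $\gamma J$. Consider the first basis in the sequence that has this block, and suppose the block is not affected by the pivot that produced this basis. Together with the blocks on which it depends, it then forms a square subsystem that involves no other unknowns and avoids the entering arc. It was therefore already a block of the preceding basis, a contradiction. □

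## 5 Example problems

**A skeleton with one cycle.** Let $P=2$ and $J=4$. Take the edges $\{1,2\},\{3,4\}$ in layer 0, the edges $\{1,3\},\{0,2\},\{0,4\}$ in layer 1, and the edges $\{2,3\},\{0,1\},\{0,4\}$ in layer 2. Substitution leaves three equations, which prescribe $u_{01}+u_{11}$, $u_{01}+u_{22}$ and $u_{11}+u_{22}$. The width is $1$ and the determinant is $\pm2$. Below the threshold, the optimal basis contains an asymptotically Poisson number of such odd cycles, of varying lengths.

**Equal components.** Suppose that $\mu_0=\dots=\mu_P$ and that every component has utilization $\tau$. Each $x_p$ then equals

$$
x=\frac{2\tau^2}{(1-\tau)(1+P\tau)}.
$$

The condition $R<1$ becomes $(P-1)x<1$, that is,

$$
\tau<\tau^*(P)=\frac{P-1+\sqrt{P^2+10P-7}}{6P-4}.
$$

**Table 1** Critical utilization for equal components

| $P$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\tau^*(P)$ | 1 | 0.640 | 0.547 | 1/2 | 1/3 |

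For $P=1$ we get $D=1$, as we must for an ordinary network. For $P=2$ we get $D=1-x^2$. At utilizations of 25%, 50% and 60%, the optimal basis then has determinant $\pm1$ with limiting probabilities $80/81$, $3/4$ and $40/121$. At 65% its determinant is exponentially large with high probability.

**An unequal recipe.** Take the recipe $(1,2,4)$ from the example of Venkateshan et al. (2008). Suppose that one physical unit of every commodity has the same cost law and that all utilizations equal $\tau$. Then $(\mu_0,\dots,\mu_3)$ is proportional to $(1,1,2,4)$, and

$$
D=1-14s^2-16s^3,\qquad s=\frac{2\tau^2}{(1-\tau)(1+7\tau)}.
$$

The threshold is $\tau\approx0.515$.

## 6 Conclusion

In the random model studied here, the structure of the optimal g-tree is governed by the spare capacity of the suppliers. When $R<1$, its potentials can with high probability be computed by resolving one cycle at a time, in the manner of the three-step procedure. When $R>1$, with high probability no bounded number of parameters suffices, and no pivot rule avoids a block of linear width.

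The results have limits. Width restricts propagation methods and is not a lower bound for arbitrary linear solvers. Theorem 2(a) describes the optimal basis and makes no claim about the bases visited before it. We have not determined the width at $R=1$, or how fast $n$ must grow with $J$. Bounds on assemblers and arcs, and costs derived from distances in the plane, also remain to be studied.

## Appendix A determinant inequality

The following lemma combines the random-sign identity of Godsil and Gutman (1981) with a comparison of spectral moments, as used for matchings by Abért et al. (2016).

**Lemma 8** *Given an integer $a\ge1$ and numbers $t\in(0,1)$ and $\eta>0$, there are $r$ and $\delta>0$ with the following property. Let $W$ be an $m\times m$ matrix with entries $0,\pm1$ and at most $a$ nonzero entries per row. Suppose that deleting at most $\delta m$ rows leaves no cycle of length at most $2r$ in its row–column graph. Then $(\det W)^2\le e^{\eta m}m_t(W)$.*

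*Proof* Put $\Psi(W)=\ln\det(tI+WW^t)=\ln\det(tI+W^tW)$, so that $(\det W)^2\le e^{\Psi(W)}$. By Fischer's inequality, replacing a row or column with $b$ nonzero entries by zero lowers $\Psi$ by at most $\ln((1+b)/t)$.

Set the exceptional rows to zero, and then all columns with more than $\Delta$ nonzero entries. Call the result $W'$. There are at most $am$ nonzero entries, and $b^{-1}\ln((1+b)/t)$ decreases in $b$. Hence

$$
\Psi(W)-\Psi(W')\le\delta m\ln\frac{1+a}t+\frac{am}\Delta\ln\frac{1+\Delta}t\le\frac{\eta m}2
$$

for suitable $\delta$ and $\Delta$.

Choose a polynomial within $\eta/4$ of $\ln(t+x)$ on $[0,a\Delta]$, and let $r$ be its degree. Let $W''$ be obtained from $W'$ by any change of signs of entries. The squared singular values of both matrices lie in $[0,a\Delta]$. A closed walk of length at most $2r$ in their common graph is supported on a tree, so it uses each edge an even number of times. Thus $W'W'^t$ and $W''W''^t$ have equal traces of all powers up to $r$, and $\Psi(W')\le\Psi(W'')+\eta m/2$.

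Now choose the signs independently and uniformly. The determinant of $tI+W''W''^t$ is the sum over $i$ of $t^{m-i}$ times the sum of the squared minors of $W''$ of order $i$. The expected square of a minor is the number of perfect matchings of its submatrix. Therefore $\mathbb E\,e^{\Psi(W'')}=m_t(W')\le m_t(W)$, and the lemma follows. □

## References

Abért M, Csikvári P, Frenkel PE, Kun G (2016) Matchings in Benjamini–Schramm convergent graph sequences. Trans Am Math Soc 368:4197–4218

Ahuja RK, Magnanti TL, Orlin JB (1993) Network flows. Prentice-Hall, New Jersey

Ajtai M, Komlós J, Szemerédi E (1981) The longest path in a random graph. Combinatorica 1:1–12

Barát J (2006) Directed path-width and monotonicity in digraph searching. Graphs Comb 22:161–172

Ben-Eliezer I, Krivelevich M, Sudakov B (2012) The size Ramsey number of a directed path. J Comb Theory Ser B 102:743–755

Fang SC, Qi L (2003) Manufacturing network flows: a generalized network flow model for manufacturing process modeling. Optim Methods Softw 18:143–165

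Godsil CD, Gutman I (1981) On the matching polynomial of a graph. In: Algebraic methods in graph theory, vol I. North-Holland, Amsterdam, pp 241–249

Kalai G (1983) Enumeration of Q-acyclic simplicial complexes. Isr J Math 45:337–351

Karp RM (1990) The transitive closure of a random digraph. Random Struct Algorithms 1:73–93

Knight K (2008) Asymptotics of the regression quantile basic solution under misspecification. Appl Math 53:223–234

Koene J (1983) Minimal cost flow in processing networks, a primal approach. CWI Tract 4, Amsterdam

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

Krivelevich M, Sudakov B (2013) The phase transition in random graphs: a simple proof. Random Struct Algorithms 43:131–138

Lin T, Ho N, Chen X, Cuturi M, Jordan MI (2020) Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. Adv Neural Inf Process Syst 33; arXiv:2002.04783

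Łuczak T (1990) The phase transition in the evolution of random digraphs. J Graph Theory 14:217–223

Lyons R (2003) Determinantal probability measures. Publ Math IHÉS 98:167–212

Mészáros A (2023) Cohen–Lenstra distribution for sparse matrices with determinantal biasing. arXiv:2307.04741

Petrov VV (1975) Sums of independent random variables. Springer, Berlin

Venkateshan P, Mathur K, Ballou RH (2008) An efficient generalized network-simplex-based algorithm for manufacturing network flows. J Comb Optim 15:315–341
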